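# How far can profile partitions go? Exact rates for conformal regions built on a miscalibrated density

Claude

*Autonomous unpublished manuscript*

**Abstract.** CD-split and CD-split⁺ calibrate a conditional density estimate by pooling observations with similar density profiles. We determine how much pooling can achieve when the estimate is correct up to an unknown increasing distortion of its values. Let $n$ be the number of calibration observations and $K$ an effective number of profiles. The best worst-case distance to the highest predictive density set that a partition method can attain is of exact order $\sqrt{\log K/\log n}$. The same rate holds for quantiles localized by arbitrary feature-based weights. The minimax rate over all methods is $\sqrt{K/n}$, and a split conformal method that uses the feature distribution attains it with no smoothness or overlap condition. Hence error $\epsilon$ costs $K^{\Theta(1/\epsilon^2)}$ observations by pooling and $\Theta(K/\epsilon^2)$ in general. An exponential gap remains when the feature distribution is unknown, and also under all the assumptions of the existing convergence theorems for CD-split.

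## 1 Goals in calibrating density-based regions

Conformal prediction uses held-out data to turn a fitted model into a region for a future target (Vovk et al., 2005). Let $(X_i,Y_i)$, $i\le n+1$, be i.i.d. with conditional density $f(y|x)$. The first $n$ pairs form the prediction set $\mathbb D$. Fix $\alpha\in(0,1)$. The smallest region with conditional coverage $1-\alpha$ is the highest predictive density (hpd) set
$$C^*(x)=\{y:f(y|x)>q_\alpha(x)\},$$
where $q_\alpha(x)$ is the $\alpha$-quantile of $f(Y|x)$ given $X=x$.

**Definition 1.** The *error* and the *conditional coverage deviation* of a region $C$ are
$$\mathrm{Err}(C)=\mathbb P\big(Y_{n+1}\in C(X_{n+1})\triangle C^*(X_{n+1})\big),$$
$$\mathrm{Dev}(C)=\mathbb E\Big|\int_{C(X_{n+1})}f(y|X_{n+1})\,dy-(1-\alpha)\Big|.$$

Izbicki, Shimizu and Stern (2020, 2022) approximate $C^*$ by level sets of an estimate $\hat f$. Their 2022 paper proves that the errors of CD-split, CD-split⁺ and HPD-split vanish when $\hat f$ is consistent. It argues that grouping features by their *profile* escapes the curse of dimensionality, and suggests using the profile distance in other conformal methods.

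These theorems give no rate. They also do not isolate what calibration contributes, since a consistent $\hat f$ needs none in the limit. To isolate it, we hold $\hat f$ fixed and let it be wrong in a way that calibration can repair.

**Definition 2.** A *design* consists of a standard Borel feature space $\mathcal X$, a feature distribution $P_X$, and a conditional density $\hat f$ on $\mathcal Y=[0,1]$. The *residual* is $Z=\hat f(Y|X)$. The *profile* of $x$ is
$$\hat H(z|x)=\int_{\{y:\hat f(y|x)\le z\}}\hat f(y|x)\,dy,$$
which we assume is continuous in $z$.

**Definition 3.** A *link* is a strictly increasing function $\psi$ on $[0,\infty)$ with $z/2\le\psi(z)\le2z$. Under $\psi$, the true conditional density is
$$f_\psi(y|x)=\psi(\hat f(y|x))/c_\psi(x),$$
where $c_\psi(x)\in[1/2,2]$ is the normalizing constant.

The estimate thus ranks the targets correctly, but it may flatten peaks or inflate tails. With $v(z)=\psi(z)/z$, the true conditional cdf of the residual is
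$$G(z|x)=\frac{\int_0^z v\,d\hat H(\cdot|x)}{\int_0^\infty v\,d\hat H(\cdot|x)},\tag{1}$$
and $C^*(x)=\{y:G(\hat f(y|x)|x)>\alpha\}$ up to a null set. It follows that $\mathrm{Err}(C)=\mathrm{Dev}(C)$ whenever $C(x)$ is an upper level set of $\hat f(\cdot|x)$.

This model favors CD-split⁺. By (1), features with the same profile have exactly the same residual distribution, whatever the link. The difficulty of a design depends on how varied its profiles are.

**Definition 4.** Let $\hat P$ be the law of $(X,Z)$ when $Y|X\sim\hat f$, let $\mu$ be its second marginal, and let $r=d\hat P/d(P_X\otimes\mu)$. The *effective number of profiles* is
$$\kappa=\iint r^2\,dP_X\,d\mu,$$
with $\kappa=\infty$ if $r$ does not exist.

Thus $\kappa-1$ is the $\chi^2$-information between features and residual. A location family has $\kappa=1$, and a design with $J$ distinct profiles has $\kappa\le J$. If $\hat f\le B$ and the profiles have densities bounded by $M$, then $\kappa\le MB$. Irrelevant features do not change $\kappa$.

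We prove that the optimal worst-case errors over designs with $\kappa\le K$ have the following orders, for $2\le K\le n$.

| Methods | Optimal error | Observations for small error $\epsilon$ |
|---|---|---|
| Partition methods | $\sqrt{\log K/\log n}$ | $K^{\Theta(1/\epsilon^2)}$ |
| Localized quantiles | $\sqrt{\log K/\log n}$ | $K^{\Theta(1/\epsilon^2)}$ |
| All methods | $\sqrt{K/n}$ | $\Theta(K/\epsilon^2)$ |

Earlier limits are of two kinds. Without assumptions, no informative method is conditionally valid (Lei and Wasserman, 2014; Barber et al., 2021). Under Hölder smoothness, Ohn (2026) obtains minimax rates for conformal hpd sets, and this is the closest work to ours. He shows that a single conformal threshold can lose a power of $n$, and that regression on the features repairs the loss. Conrad et al. (2026) obtain the usual Hölder rates for localized conformal prediction. In our model the loss is exponential in sample size, and no partition or localization repairs it. We know of no earlier exact rate for either class of methods in a model where they are suboptimal.

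Section 2 defines the two classes of pooling methods. Section 3 describes two methods outside these classes. Section 4 states the results and Section 5 discusses their scope. The Appendix contains the proofs.

## 2 Review of some pooling strategies

The first strategy divides the feature space into cells and uses one cutoff per cell. We allow much more freedom than existing methods use.

**Definition 5.** A *partition method* uses the design, the features $X_1,\dots,X_n$ and independent randomness to choose a partition $\mathcal A$ of $\mathcal X$ with at most $n+1$ cells, and a score $s(x,z)$ that is nondecreasing in $z$. For $x\in A\in\mathcal A$, it returns
$$C(x)=\{y:s(x,\hat f(y|x))\ge T_A\}.$$
The cutoffs $T_A\in[-\infty,\infty]$ may depend on all of $\mathbb D$ in any way.

CD-split takes $s(x,z)=z$. Its cutoff is the $\lfloor\alpha N_A\rfloor$-th smallest of the $N_A$ residuals in $A$, or $-\infty$ if this index is zero. CD-split⁺ does the same with cells obtained by clustering profiles. HPD-split takes $s(x,z)=\hat H(z|x)$ and a single cell. The bound of $n+1$ cells does not restrict these methods, because their empty cells share a cutoff and can be merged.

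The second strategy replaces cells with weights.

**Definition 6.** A *localized method* uses the design, the features $X_1,\dots,X_{n+1}$ and independent randomness to choose weights $w_1,\dots,w_n\ge0$ and a level $w_0\in\mathbb R$. Its score is either $s(x,z)=z$ or $s(x,z)=\hat H(z|x)$. At $x=X_{n+1}$ it returns $\{y:s(x,\hat f(y|x))\ge T\}$, where
$$T=\inf\Big\{t:\sum_{i\le n}w_i\,\mathbb I(s(X_i,Z_i)\le t)\ge w_0\Big\}.$$

This covers nearest-neighbor and kernel weights in every metric, including the profile distance. It also covers the random localization of Hore and Barber (2025) applied to these scores, and CD-split with any partition.

## 3 Conformal predictions based on reweighting profiles

Equation (1) is a biased sampling model (Gill, Vardi and Wellner, 1988). A residual carries information about $v$ near its own value. That information is useful at every feature whose profile has mass there, even if the two profiles are otherwise far apart.

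### 3.1 Link-split

Suppose that $\kappa<\infty$. Choose a version of $r$ such that every $r(\cdot,z)$ is a probability density in $L^2(P_X)$. Let $\Phi=\{\varphi\in L^2(P_X):|\varphi|\le\log2\}$. For $\varphi\in\Phi$ and $h\in L^2(P_X)$, define
$$\pi_\varphi(x|z)=\frac{e^{\varphi(x)}r(x,z)}{\int e^{\varphi}r(\cdot,z)\,dP_X},\qquad \pi_\varphi h(z)=\int h\,\pi_\varphi(\cdot|z)\,dP_X .$$
Under a link $\psi$, the $P_X$-density of $X$ given $Z$ is $\pi_{\varphi^*}$, where $\varphi^*=-\log c_\psi$. Hence
$$G(z|x)=\mathbb E[\pi_{\varphi^*}(x|Z)\,\mathbb I(Z\le z)],$$
and it is enough to estimate $\varphi^*$.

The operator $\pi_0:L^2(P_X)\to L^2(\mu)$ is a contraction with squared Hilbert–Schmidt norm $\kappa$. Let $(e_k)$ be an orthonormal eigenbasis of $\pi_0^*\pi_0$. Its eigenvalues $\lambda_k$ lie in $[0,1]$ and sum to $\kappa$. Writing $\hat{\mathbb E}$ for expectation under $\hat P$, define
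$$Q(h)=\hat{\mathbb E}\big(h(X)-\pi_0h(Z)\big)^2=\sum_k(1-\lambda_k)\langle h,e_k\rangle^2,$$
$$g(\varphi;x,z)=\sum_{k:\lambda_k<1}\frac{\pi_\varphi e_k(z)-\mathbb I(\lambda_k>1/2)\,e_k(x)}{1-\lambda_k}\;e_k .$$
The last series converges in $L^2(P_X)$, because $\pi_\varphi(\cdot|z)$ is square integrable and at most $2\kappa$ eigenvalues exceed $1/2$.

**Definition 7 (Link-split).** Let $m=\lfloor n/3\rfloor$ and $\varphi_0=0$.

1. For $t=1,\dots,m$, let $\varphi_t$ be the minimizer of least $L^2$ norm, over $\varphi\in\Phi$, of
$$Q\Big(\varphi-\varphi_{t-1}+\tfrac{32}{t+1}\,g(\varphi_{t-1};X_t,Z_t)\Big).$$
2. Let $\hat G(z|x)=\min\big\{1,\frac1m\sum_{i=m+1}^{2m}\pi_{\varphi_m}(x|Z_i)\mathbb I(Z_i\le z)\big\}$.
3. Let $T$ be the $\lfloor\alpha m\rfloor$-th smallest of $\hat G(Z_i|X_i)$, $2m<i\le3m$, with $T=0$ if this index is zero. Return $C(x)=\{y:\hat G(\hat f(y|x)|x)\ge T\}$.

Step 1 adapts the stochastic semi-dual method for entropic transport of Genevay et al. (2016). We add the metric $Q$ and the term $e_k(x)$. This term uses the pairing of $X_t$ with $Z_t$ to cancel noise in the directions where $Q$ is nearly degenerate. As a result, $r$ need not be bounded above or below, as it is in the dimension-free theory of Rigollet and Stromme (2022).

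### 3.2 Perm-split: unknown feature distribution

Link-split uses $P_X$, which is reasonable when unlabeled features are abundant. The next method does not. Suppose that the profiles have Lebesgue densities $\hat h(z|x)$.

**Definition 8 (Perm-split).** For a candidate $y$, put $Z_{n+1}=\hat f(y|X_{n+1})$ and $A_{ij}=\hat h(Z_j|X_i)$ for $i,j\le n+1$. Let
$$w_j=A_{n+1,j}\,\mathrm{per}(A^{(j)})/\mathrm{per}(A),$$
where per is the permanent and $A^{(j)}$ omits the last row and column $j$. Let $U$ be an independent uniform variable. Include $y$ in $C(X_{n+1})$ if $\mathrm{per}(A)>0$ and
$$\sum_jw_j\,\mathbb I(Z_j<Z_{n+1})+Uw_{n+1}>\alpha.$$

This is an instance of the weighted exchangeability construction of Tibshirani et al. (2019), and we claim only its rate. Barber et al. (2024) study laws of large numbers for such weights, and Harchaoui et al. (2020) prove limit theorems under a spectral gap. Related $\chi^2$-information bounds for hidden permutations appear in Bai and Hsing (2005), Han and Niles-Weed (2024), Jiao et al. (2025) and Liang and Han (2025).

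## 4 Theoretical limits of pooling and reweighting

Throughout, $n\ge2$ and $K\ge2$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$. For a class of methods $\mathcal M$, define
$$R_{\mathcal M}(n,K)=\sup_{\text{designs with }\kappa\le K}\ \inf_{C\in\mathcal M}\ \sup_{\text{links }\psi}\ \mathrm{Err}(C).$$
The method may be tuned to the design. Only the link is unknown.

### 4.1 The exact rate of pooling

**Theorem 9.**
$$R_{\rm partition}(n,K)\asymp R_{\rm localized}(n,K)\asymp\min\Big\{1,\sqrt{\frac{\log K}{\log n}}\Big\}.$$
The upper bound is attained by CD-split with a partition that depends on $x$ only through its profile. The same statements hold with Dev in place of Err.

Profiles are therefore the right basis for a partition. However, no choice of metric, clustering algorithm, number of cells or score gives more than a logarithmic rate, even for $K=2$.

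The upper bound uses an entropy form (Tao, 2006) of the weak regularity lemma (Frieze and Kannan, 1999). The lower bound parallels the known exponential cost of weak regular partitions of graphs (Conlon and Fox, 2012).

The hard designs in Theorem 9 have densities with a very wide range. A logarithmic barrier remains when the densities are bounded and all the assumptions of Izbicki et al. (2022) hold with uniform constants.

**Theorem 10.** For every $n$, there are a design with $O(\log n)$ binary features and $\kappa\le2$, and a set of links, with the following properties.

1. $\hat f\le2e^6$, and $\sup_{x,y}|f_\psi(y|x)-\hat f(y|x)|\lesssim1/\log n$ for each link in the set.
2. For each of these links, the conditional cdf of $f_\psi(Y|x)$ is continuously differentiable. Its derivative is at most $M_1$ everywhere and at least $M_2>0$ near $q_\alpha(x)$. The constants depend only on $\alpha$.
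3. Every partition method and every localized method has $\mathrm{Err}(C)\gtrsim(\log n)^{-3/2}$ for some link in the set.

### 4.2 The minimax rate

Link-split has error $O(n^{-1/2})$ on the designs of Theorem 10. Its guarantee also tolerates departures from the link model.

**Theorem 11.** Let $n\ge3$ and $\kappa<\infty$. For i.i.d. data from any distribution, Link-split has marginal coverage at least $1-\alpha$. If $X\sim P_X$ and $\hat f/4\le f\le4\hat f$, then
$$\mathrm{Dev}(C)\lesssim\sqrt{\frac\kappa n}+\inf_{\psi}\Big(\mathbb E\int\frac{(f-f_\psi)^2}{\hat f}(y|X)\,dy\Big)^{1/2},$$
where $0/0=0$. In particular, $\mathrm{Err}(C)\lesssim\sqrt{\kappa/n}$ under every link.

No method does better, whether or not it is conformal.

**Theorem 12.** $R_{\rm all}(n,K)\asymp\min\{1,\sqrt{K/n}\}$.

Knowledge of $P_X$ is worth at most a logarithmic factor.

**Theorem 13.** If $\kappa<\infty$ and the profiles have Lebesgue densities, then under every link Perm-split satisfies
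$$\mathrm{Err}(C)\lesssim\sqrt{\frac\kappa n\log\Big(e+\frac n\kappa\Big)}.$$

## 5 Final remarks

Grouping by profile removes the dimension of the features from the error, as the upper bound in Theorem 9 confirms. Its weakness is that the space of profiles can itself be too large for a test point to have close neighbors. Reweighting needs only that profiles overlap, which accounts for the gap between the two rates.

The lower bounds are uniform statements whose designs vary with $n$, so they do not contradict the convergence theorems of Izbicki et al. (2022). Theorems 9 and 10 do not cover scores or partitions learned from additional labels. Examples of such methods are quantile regression (Gibbs et al., 2025), the two-stage method of Ohn (2026), and Link-split itself.

Link-split and Perm-split serve to identify the attainable rate, and we have not studied their practical implementation. We leave open the exact power of $\log n$ in the setting of Theorem 10, and whether the logarithm in Theorem 13 is necessary.

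## Appendix A. Proofs

Section A.1 constructs the designs used in all the lower bounds. Section A.2 bounds the error of pooling on these designs, and Section A.3 proves Theorems 9 and 10. Sections A.4, A.5 and A.6 prove Theorems 11, 12 and 13.

### A.1 A family of designs

Fix integers $b\ge2$ and $d\ge1$, and let $\eta\in(0,1]$. Put
$$\theta=\frac{1+\alpha}2,\qquad\tau=\frac{(1-\theta)\eta}2=\frac{(1-\alpha)\eta}4 .$$
Let $X$ be uniform on $\{1,\dots,b\}^d$. Let $B_0=[1,2]$, and label the $bd$ intervals
$$[2(1+\eta)^{3k-1},\,2(1+\eta)^{3k}],\qquad k=1,\dots,bd,$$
as $B_{ja}$, with $j\le d$ and $a\le b$. Let $\hat h(\cdot|x)$ give mass $\theta$ to $B_0$ and mass $(1-\theta)/d$ to each of $B_{1x_1},\dots,B_{dx_d}$. Within each interval it is proportional to a rescaled Beta$(2,2)$ density.

This is the profile density of an estimate on $[0,1]$. Indeed, $\nu_x(dz)=\hat h(z|x)\,dz/z$ has mass at most one. The function
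$$\hat f(y|x)=\inf\{z\ge0:\nu_x((z,\infty))\le y\}$$
exceeds $z$ on a set of length $\nu_x((z,\infty))$. Hence $d\hat H(z|x)=z\,\nu_x(dz)=\hat h(z|x)\,dz$.

We have $r=1$ on $B_0$ and $r=b\,\mathbb I(x_j=a)$ on $B_{ja}$. Therefore $\kappa=\theta+(1-\theta)b\le b$.

For $\sigma\in[-1,1]^{d\times b}$, let $\psi_\sigma(z)=z$ on $[0,2]$ and $\psi_\sigma(z)=(1+\eta\sigma_{ja}/2)z$ on $B_{ja}$. Interpolate linearly across the gaps, and keep the last formula beyond the last interval. The endpoints of each gap have ratio $(1+\eta)^2$, and $1+\eta/2<(1-\eta/2)(1+\eta)^2$. So $\psi_\sigma$ is a link. Its normalizing constant is
$$c_\sigma(x)=1+\tau S_\sigma(x)/d,\qquad S_\sigma(x)=\sum_{j\le d}\sigma_{jx_j}.$$
The resulting density $f_\sigma$ satisfies $f_\sigma\ge\hat f/4$ and $|f_\sigma-\hat f|\le\eta\hat f$.

On $B_0$ we have $G(z|x)=\hat H(z|x)/c_\sigma(x)$. Also,
$$3\alpha/4\le\alpha c_\sigma(x)\le(\alpha+\theta)/2<\theta.\tag{2}$$
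So the hpd set is $\{y:\hat H(\hat f(y|x)|x)>\alpha c_\sigma(x)\}$. For a region $C$, let $u(x)=\int_{\mathcal Y\setminus C(x)}\hat f(y|x)\,dy$. Under $\psi_\sigma$,
$$\mathrm{Err}(C)\ge\tfrac14\,\mathbb E\,|u(X_{n+1})-\alpha c_\sigma(X_{n+1})|.\tag{3}$$

### A.2 Lower bounds for pooling

Draw the entries of $\sigma$ independently from the density $\cos^2(\pi t/2)$ on $[-1,1]$. This is the usual prior of the van Trees method (Tsybakov, 2009). It is symmetric and has Fisher information $\pi^2$. By the central limit theorem, there are absolute constants $d_0\in\mathbb N$ and $c_0>0$ such that a sum of $\ell\ge d_0/4$ entries is at least $6\sqrt\ell$ with probability at least $c_0$.

Let $\gamma=\alpha/4$, and in this section take
$$d=\max\Big\{d_0,\Big\lceil\frac{\log(4n+4)}{\gamma^3\log b}\Big\rceil\Big\}.\tag{4}$$
Let $N(x,x')$ be the number of coordinates in which $x$ and $x'$ agree. Call the pair *typical* if $|N(x,x')-d/b|\le\gamma d$.

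**Lemma 14.** For each $x$, the pair $(x,X)$ is atypical with probability at most $1/(2n+2)$.

*Proof.* The variable $N(x,X)$ is Binomial$(d,1/b)$. If $b\le4^{1/\gamma}$, Hoeffding's inequality bounds the probability by $2e^{-2\gamma^2d}\le2b^{-\gamma^3d}$.

If $b>4^{1/\gamma}$, then $1/b<\gamma$, so an atypical pair agrees in at least $\gamma d$ coordinates. A union bound over sets of coordinates gives probability at most $2^db^{-\gamma d}\le b^{-\gamma d/2}\le b^{-\gamma^3d}$. In both cases the claim follows from (4). ∎

**Lemma 15.** Averaged over $\sigma$, every partition method has error $\gtrsim\eta/\sqrt d$.

*Proof.* Condition on $X_1,\dots,X_n$ and on the randomness that determines $\mathcal A$ and $s$. Their law does not depend on $\sigma$. Let $X\sim P_X$, and draw $X'$ from $P_X$ conditioned on the cell of $X$. Then $X'\sim P_X$.

Take any two vectors of cutoffs, with excluded masses $u$ and $u'$. The regions shrink as the cutoff grows. So on each cell, $u-u'$ is everywhere nonnegative or everywhere nonpositive. Put
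$$\zeta(x)=|u(x)-u'(x)-2\alpha\tau S_\sigma(x)/d|,\qquad E_\sigma=\{S_\sigma(X)\ge\sqrt d,\ S_\sigma(X')\le-\sqrt d\}.$$
On $E_\sigma$, the sign restriction gives $\zeta(X)+\zeta(X')\ge2\alpha\tau/\sqrt d$. By (3), the error of the first cutoffs under $\sigma$ plus that of the second under $-\sigma$ is at least
$$\tfrac14\mathbb E\zeta(X)=\tfrac18\mathbb E[\zeta(X)+\zeta(X')]\ge\frac{\alpha\tau}{4\sqrt d}\,\mathbb P(E_\sigma\mid\sigma).$$
The bound does not depend on the cutoffs, so it also holds when they are computed from $\mathbb D$. Since the prior is symmetric, it remains to show that $\mathbb P(E_\sigma)\gtrsim1$.

By Lemma 14,
$$\mathbb P\big((X,X')\text{ is atypical}\big)\le\sum_{A\in\mathcal A}P_X(A)\,\frac{1/(2n+2)}{P_X(A)}\le\frac12.$$
A typical pair disagrees in $\ell\ge d/4$ coordinates. Given such a pair, write $S_\sigma(X)=S_0+S_1$ and $S_\sigma(X')=S_0+S_2$, where $S_0$ sums over the agreeing coordinates. The three sums use distinct entries of $\sigma$, so they are independent.

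Chebyshev's inequality gives $\mathbb P(|S_0|\le2\sqrt d)\ge3/4$. Since $3\sqrt d\le6\sqrt\ell$, the events $\{S_1\ge3\sqrt d\}$ and $\{S_2\le-3\sqrt d\}$ each have probability at least $c_0$. Hence $\mathbb P(E_\sigma)\ge3c_0^2/8$. ∎

**Lemma 16.** Averaged over $\sigma$, every localized method has error $\gtrsim\eta/\sqrt d$.

*Proof.* Condition on all the features and on $w_0,\dots,w_n$, and write $x=X_{n+1}$. By Lemma 14, all the pairs $(x,X_i)$, $i\le n$, are typical with probability at least $1/2$. We work on this event.

The nondecreasing function $\bar H(z)=\min\{\hat H(z|x'),\theta\}$ is the same for every $x'$. The variables $\bar H(Z_i)$ are independent and are distributed as
$$V_i(\sigma)=\min\{c_\sigma(X_i)U_i,\theta\},$$
with $U_i$ i.i.d. uniform. We use the same $U_i$ for all $\sigma$.

The weights alone determine whether $T$ is $-\infty$, finite or $+\infty$. If $T$ is infinite, $\min\{u(x),\theta\}$ is a constant. Otherwise, for either score, it is the weighted quantile of the $V_i(\sigma)$. Denote it by $\bar T(\sigma)$. A weighted quantile is 1-Lipschitz in the maximum norm, so
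$$|\bar T(\sigma)-\bar T(\sigma')|\le\max_{i\le n}|c_\sigma(X_i)-c_{\sigma'}(X_i)|.$$
By (2) and (3), the conditional error is at least $L(\sigma)/4$, where $L(\sigma)=\mathbb E_U|\bar T(\sigma)-\alpha c_\sigma(x)|$.

Let $\delta=1/(\pi\sqrt d)$ and $\xi_{ja}=\delta(\mathbb I(a=x_j)-1/b)$, so that $\|\xi\|_2\le1/\pi$. Adding $\xi$ to $\sigma$ increases $\alpha c_\sigma(x)$ by $\alpha\tau\delta(1-1/b)\ge\alpha\tau\delta/2$. It changes each $c_\sigma(X_i)$ in absolute value by
$$\tau\delta\,|N(x,X_i)/d-1/b|\le\alpha\tau\delta/4.$$
Hence $L(\sigma)+L(\sigma+\xi)\ge\alpha\tau\delta/4$ whenever both arguments lie in $[-1,1]^{d\times b}$.

Let $\rho$ be the prior density, extended by zero. By Cauchy–Schwarz,
$$\int|\rho(\sigma+\xi)-\rho(\sigma)|\,d\sigma\le\int|\langle\xi,\nabla\rho\rangle|\le\pi\|\xi\|_2\le1.$$
Therefore
$$2\int L\rho\ge\frac{\alpha\tau\delta}4\int\min\{\rho(\sigma),\rho(\sigma+\xi)\}\,d\sigma\ge\frac{\alpha\tau\delta}8.\qquad∎$$

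### A.3 Proofs of Theorems 9 and 10

For a partition, let $A(x)$ be the cell of $x$, and let $\hat H_A=\mathbb E[\hat H(\cdot|X)\mid X\in A]$.

**Lemma 17.** Let $\kappa\le K$ and let $k\ge1$ be an integer. There is a partition with at most $2^{k-1}$ cells, depending on $x$ only through its profile, such that for all measurable functions $g_A$ with $|g_A|\le1$,
$$\mathbb E\Big|\int g_{A(X)}\,d\big(\hat H(\cdot|X)-\hat H_{A(X)}\big)\Big|\le\epsilon_k:=\sqrt{\frac{2\log K}k}.$$

*Proof.* Start with one cell. If some family $(g_A)$ violates the bound, split each cell according to the sign of the integral. Let $A'(x)$ be the new cell of $x$. The sign is constant on each new cell. By Pinsker's inequality and the chain rule for mutual information $I$ under $\hat P$,
$$\epsilon_k<\mathbb E\Big|\int g_{A(X)}\,d\big(\hat H_{A'(X)}-\hat H_{A(X)}\big)\Big|\le\sqrt{2\big(I(A'(X);Z)-I(A(X);Z)\big)}.$$
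Each round thus increases the mutual information by more than $(\log K)/k$. The information never exceeds $I(X;Z)=\hat{\mathbb E}\log r\le\log\kappa$. So there are at most $k-1$ rounds, each of which at most doubles the number of cells. ∎

*Proof of Theorem 9.* For the lower bounds, apply Lemmas 15 and 16 with $b=\lfloor K\rfloor$ and $\eta=1$. By (4), $d\lesssim\max\{1,\log n/\log K\}$.

For the upper bound, run CD-split with the partition of Lemma 17 for $k=\lceil\frac12\log_2n\rceil$. It has $J\le\sqrt n$ cells, and the method belongs to both classes. Fix a link. By continuity, each cell has a point $t_A$ such that
$$g_A(z)=v(z)(\mathbb I(z\le t_A)-\alpha)/2$$
integrates to zero under $\hat H_A$. By (1) and Lemma 17,
$$\mathbb E|G(t_{A(X)}|X)-\alpha|\le4\epsilon_k.$$

Let $G_A$ be the true cdf of $Z$ given $X\in A$. The difference $G(T_A|x)-G(t_A|x)$ has one sign for all $x\in A$. Writing $A=A(X_{n+1})$, we obtain
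$$\mathrm{Err}(C)=\mathbb E|G(T_A|X_{n+1})-\alpha|\le4\epsilon_k+\mathbb E|G_A(T_A)-G_A(t_A)|\le8\epsilon_k+\mathbb E|G_A(T_A)-\alpha|.$$

Given $A$ and $N_A$, the variable $G_A(T_A)$ is zero or a uniform order statistic. Its mean is within $2/(N_A+1)$ of $\alpha$, and its variance is at most $1/(N_A+1)$. For a fixed cell, $\mathbb E(N_A+1)^{-1}\le1/(nP_X(A))$. By Cauchy–Schwarz, the last term in the display is at most $3\sqrt{J/n}$. Hence
$$\mathrm{Err}(C)\le8\epsilon_k+3n^{-1/4}\lesssim\sqrt{\log K/\log n}.$$
Finally, the methods in both classes return upper level sets of $\hat f$, so Dev equals Err. ∎

*Proof of Theorem 10.* Take $b=2$, $d$ as in (4), and $\eta=1/d$, so that $d\asymp\log n$. Then $\hat f\le2(1+\eta)^{6d}\le2e^6$ and $|f_\sigma-\hat f|\le\eta\hat f$. This proves item 1.

The density $\hat h(\cdot|x)$ is continuous. It is bounded by an absolute constant, because each $B_{ja}$ has length at least $2/d$ and mass at most $1/d$. Passing to the law of $f_\sigma(Y|x)$ rescales each interval, and its mass, by a factor in $[1/4,4]$, and the intervals stay disjoint. So this law also has a bounded continuous density. By (2), its $\alpha$-quantile corresponds to a point in a fixed compact subset of the interior of $B_0$. This proves item 2.

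Item 3 follows from Lemmas 15 and 16. ∎

### A.4 Proof of Theorem 11

Suppose that $\hat f/4\le f\le4\hat f$, and fix a link $\psi$. Let $P$ and $P_\psi$ be the laws of $(X,Z)$ under $f$ and $f_\psi$, and let $\varepsilon^2=\mathbb E\int(f-f_\psi)^2/\hat f$. For every $\varphi\in\Phi$ and $F\in L^2(\hat P)$,
$$\hat P/4\le P\le4\hat P,\qquad r/4\le\pi_\varphi\le4r,\qquad\Big|\int F\,d(P-P_\psi)\Big|\le\varepsilon\,(\hat{\mathbb E}F^2)^{1/2}.\tag{5}$$
Write $Q(\cdot,\cdot)$ for the bilinear form of $Q$.

**Lemma 18.** Let $\varphi\in\Phi$, $\Delta=\varphi-\varphi^*$ and $g=g(\varphi;X,Z)$, where $(X,Z)\sim P$. Then:

1. $\mathbb E\,Q(g)\le168\kappa$.
2. $\mathbb E\,Q(g,\Delta)\ge Q(\Delta)/32-40\varepsilon^2$.
3. $\mathbb E\int|\pi_\varphi(\cdot|Z)-\pi_{\varphi^*}(\cdot|Z)|\,dP_X\le4\sqrt{Q(\Delta)}$.

*Proof.* Jensen's inequality and $\pi_\varphi\le4r$ give $\hat{\mathbb E}(\pi_\varphi h-\pi_0h)^2\le4Q(h)$. By orthogonality,
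$$\hat{\mathbb E}\big(\pi_\varphi h(Z)-h(X)\big)^2\le5Q(h).\tag{6}$$
Let $\beta_k=\pi_\varphi e_k(Z)-\mathbb I(\lambda_k>1/2)e_k(X)$, so that $Q(g)=\sum_{\lambda_k<1}\beta_k^2/(1-\lambda_k)$.

If $\lambda_k>1/2$, then (5) and (6) give $\mathbb E\beta_k^2\le20(1-\lambda_k)$. These indices contribute at most $40\kappa$ to $\mathbb EQ(g)$. In particular, $\beta_k=0$ almost surely when $\lambda_k=1$. By Bessel's inequality and (5), the other indices contribute at most
$$2\,\mathbb E\int\pi_\varphi(\cdot|Z)^2\,dP_X\le128\kappa.$$
This proves item 1.

Constants have eigenvalue one, so $\mathbb Ee_k(X)=0$ when $\lambda_k\le1/2$. Hence
$$\mathbb E\,Q(g,\Delta)=\mathbb E\sum_k\beta_k\langle\Delta,e_k\rangle=\mathbb E[\pi_\varphi\Delta(Z)-\Delta(X)].$$
For $s\in[0,1]$, let $V_s(z)$ be the variance of $\Delta$ under $\pi_{\varphi^*+s\Delta}(\cdot|z)$. A variance is a minimal mean squared deviation, so (5) gives
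$$Q(\Delta)/16\le\mathbb EV_s(Z)\le16Q(\Delta).$$
Since $\partial_s\,\pi_{\varphi^*+s\Delta}\Delta(z)=V_s(z)$, we have
$$\mathbb E[\pi_\varphi\Delta(Z)-\pi_{\varphi^*}\Delta(Z)]\ge Q(\Delta)/16.$$
The variable $\pi_{\varphi^*}\Delta(Z)-\Delta(X)$ has mean zero under $P_\psi$. By (5) and (6), its mean under $P$ is at most
$$\varepsilon\sqrt{5Q(\Delta)}\le Q(\Delta)/32+40\varepsilon^2$$
in absolute value. This proves item 2.

Finally, $\int|\partial_s\pi_{\varphi^*+s\Delta}(\cdot|z)|\,dP_X$ is the mean absolute deviation of $\Delta$ under this density, which is at most $\sqrt{V_s(z)}$. Integrating over $s$ proves item 3. ∎

*Proof of Theorem 11.* Given the first $2m$ observations, step 3 is the standard split method. Its miscoverage is at most $\lfloor\alpha m\rfloor/(m+1)\le\alpha$.

*Step 1.* We use the usual stochastic approximation recursion (Nemirovski et al., 2009). The set $\Phi$ is convex and weakly compact, so the minimizer exists. Projection onto $\Phi$ does not increase the $Q$-distance to $\varphi^*\in\Phi$. By Lemma 18, $a_t=\mathbb E\,Q(\varphi_t-\varphi^*)$ satisfies
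$$a_t\le\frac{t-1}{t+1}\,a_{t-1}+\frac{2560\,\varepsilon^2}{t+1}+\frac{168\cdot32^2\,\kappa}{(t+1)^2}.$$
Multiplying by $t(t+1)$ and summing over $t\le m$ gives $a_m\lesssim\varepsilon^2+\kappa/m$.

*Step 2.* Let $G$ be the conditional cdf of $Z$ under $P$, which is continuous, and let $P_Z$ be the marginal law of $Z$. Put $\Gamma(x)=\sup_z|\hat G(z|x)-G(z|x)|$. Truncation at one only reduces this distance. Given $\varphi_m$, the untruncated estimate has mean
$$\bar G(z|x)=\int_0^z\pi_{\varphi_m}(x|\cdot)\,dP_Z.$$

Symmetrize, order the $Z_i$, and apply Doob's inequality to the resulting Rademacher partial sums. This bounds the expected supremum distance from $\bar G(\cdot|x)$ by
$$4\Big(\frac1m\int\pi_{\varphi_m}(x|\cdot)^2\,dP_Z\Big)^{1/2}.$$
By (5), the average of this bound over $x$ is at most $32\sqrt{\kappa/m}$.

The average over $x$ of $\sup_z|\bar G-G|$ is at most the $L^1$ distance between $\pi_{\varphi_m}\cdot(P_X\otimes P_Z)$ and $P$. We bound this distance in three steps:

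- Replacing $\varphi_m$ with $\varphi^*$ costs at most $4\sqrt{Q(\varphi_m-\varphi^*)}$, by Lemma 18.
- Replacing $P_Z$ with the second marginal of $P_\psi$ costs at most $\varepsilon$, and produces $P_\psi$.
- Replacing $P_\psi$ with $P$ costs at most $\varepsilon$.

Therefore $\mathbb E\Gamma(X_{n+1})\lesssim\sqrt{\kappa/m}+\varepsilon$.

*Step 3.* Condition on the first $2m$ observations. Given $X=x$, the variable $G(Z|X)$ is uniform. So the conditional cdf of the score $\hat G(Z|X)$ is within $\Gamma(x)$ of the uniform cdf, and
$$\mathrm{Dev}(C)\le\mathbb E\Gamma(X_{n+1})+\mathbb E|T-\alpha|.$$
If $F_m$ is the empirical cdf of the last $m$ scores, then
$$|T-\alpha|\le\sup_{t\in[0,1]}|F_m(t)-t|+1/m.$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, the right side has mean at most $\mathbb E\Gamma(X_{n+1})+O(m^{-1/2})$. Since $\kappa\ge1$ and $\psi$ was arbitrary, the theorem follows. ∎

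### A.5 Proof of Theorem 12

The upper bound follows from Theorem 11, and is trivial for $n=2$. For the lower bound we use Assouad's method (Tsybakov, 2009). In Section A.1, take
$$d=1,\qquad b=\lfloor K\rfloor,\qquad\eta=\tfrac16\min\{1,\sqrt{b/n}\},$$
and let $\sigma$ be uniform on $\{-1,1\}^b$.

Consider two vectors that differ only in coordinate $a$. Their conditional densities differ only at $x=a$. There, the $\chi^2$-divergence is at most $16\eta^2$, because $|f_\sigma-\hat f|\le\eta\hat f$ and $f_\sigma\ge\hat f/4$. The two laws of $\mathbb D$ thus have Kullback–Leibler divergence at most $16n\eta^2/b\le4/9$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The set
$$\{y:\alpha(1-\tau)<\hat H(\hat f(y|a)|a)\le\alpha(1+\tau)\}$$
has $\hat f(\cdot|a)$-mass $2\alpha\tau$. It lies inside one of the two hpd sets and outside the other. For any region, the two errors at $x=a$ therefore sum to at least $\alpha\tau/2$. The two expected errors at $x=a$ then sum to at least $\alpha\tau/4$. Averaging over $a$ and $\sigma$ gives error at least
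$$\alpha\tau/8\gtrsim\min\{1,\sqrt{K/n}\}.\qquad∎$$

### A.6 Proof of Theorem 13

Fix a link. The true law of $(X,Z)$ has density $\tilde r(x,z)=\pi_{\varphi^*}(x|z)$ with respect to the product of its marginals. By (5), $\tilde\kappa=\mathbb E\,\tilde r(X,Z)\le16\kappa$.

Let $\mathcal F_m$ be generated by $X_1,\dots,X_m$ and the unordered set $\{Z_1,\dots,Z_m\}$, whose elements are almost surely distinct. Let $R_m=(\tilde r(X_i,Z_j))_{i,j\le m}$. Given $\mathcal F_m$, each matching of residuals to features has probability proportional to the product of its entries in $R_m$. Hence the conditional law of $Z_m$ is $\sum_jw_j\delta_{Z_j}$, where
$$w_j=\tilde r(X_m,Z_j)\,\mathrm{per}(R_m^{(j)})/\mathrm{per}(R_m).$$
The matrix $A$ of Definition 8 is obtained from $R_{n+1}$ by rescaling rows and columns. So for $m=n+1$ these are the weights of Perm-split.

We compare them with $\omega_j=\tilde r(X_m,Z_j)/m$ through
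$$D_m=\mathbb E\sum_{j\le m}\big(w_j\log(w_j/\omega_j)-w_j+\omega_j\big).$$

**Lemma 19.** For every $k\ge1$, $\ \sum_{m=k+1}^{2k}D_m\le\tilde\kappa\,(2+\log(1+k/\tilde\kappa))$.

*Proof.* Let $L_m=\mathrm{per}(R_m)/m!$ and $L_0=1$. On $\mathcal F_m$, this is the likelihood ratio against the law under which features and residuals are independent. So $\mathbb EL_m^{-1}\le1$ and $\mathbb EL_m\le\tilde\kappa^m$. Thus $I_m=\mathbb E\log L_m$ is finite and nonnegative.

We have $w_m/\omega_m=L_{m-1}/L_m$. Conditioning on $\mathcal F_m$ gives
$$I_{m-1}-I_m=\mathbb E\log(w_m/\omega_m)=\mathbb E\sum_jw_j\log(w_j/\omega_j).$$
Since $\mathbb E\sum_j\omega_j=1+(\tilde\kappa-1)/m$, it follows that
$$D_m=I_{m-1}-I_m+(\tilde\kappa-1)/m.$$
The sum in the lemma is therefore at most $I_k+\tilde\kappa$.

By Jensen's inequality, $I_m-I_{m-1}\le\mathbb E\log\sum_j\omega_j\le\log(1+\tilde\kappa/m)$. Hence
$$I_k\le\int_0^k\log(1+\tilde\kappa/t)\,dt\le\tilde\kappa+\tilde\kappa\log(1+k/\tilde\kappa).\qquad∎$$

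*Proof of Theorem 13.* Let $\chi(x,z)=\mathbb I(G(z|x)\le\alpha)-\alpha$ and
$$W_m=\mathbb E[\chi(X_m,Z_m)\mid\mathcal F_m]=\sum_jw_j\chi(X_m,Z_j).$$
Given $\mathcal F_{n+1}$, the events $\{Y_{n+1}\notin C\}$ and $\{Y_{n+1}\notin C^*\}$ have probabilities $\alpha$ and $\alpha+W_{n+1}$. Both are lower sets for the lexicographic order on $(Z_{n+1},U)$, so one contains the other. Hence $\mathrm{Err}(C)=\mathbb E|W_{n+1}|$.

The sequence $\mathbb E|W_m|$ is nonincreasing. Indeed, adding $Z_1$ to $\mathcal F_{m+1}$ can only increase the $L^1$ norm of the conditional expectation, and it leaves the same problem with $m$ pairs.

Let $m\ge\tilde\kappa$. Each summand of $D_m$ is at least $(\sqrt{w_j}-\sqrt{\omega_j})^2$, and $\mathbb E\sum_j(\sqrt{w_j}+\sqrt{\omega_j})^2\le6$. By Cauchy–Schwarz,
$$\mathbb E\sum_j|w_j-\omega_j|\le\sqrt{6D_m}.$$
Given $X_m$, the terms $\omega_j\chi(X_m,Z_j)$ with $j<m$ are independent and centered. Each has unconditional second moment at most $\tilde\kappa/m^2$. The term with $j=m$ has mean absolute value at most $\tilde\kappa/m$. Therefore
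$$\mathbb E|W_m|\le\sqrt{6D_m}+2\sqrt{\tilde\kappa/m}.$$

Take $k=\lfloor(n+1)/2\rfloor$. If $\tilde\kappa>k$, the theorem is trivial. Otherwise, average the last display over $k<m\le2k$ and apply Lemma 19:
$$\mathbb E|W_{n+1}|\le\sqrt{\frac{6\tilde\kappa}k\Big(2+\log\Big(1+\frac k{\tilde\kappa}\Big)\Big)}+2\sqrt{\frac{\tilde\kappa}k}.$$
The right side increases with $\tilde\kappa$. Since $\tilde\kappa\le16\kappa$ and $n/2\le k\le n$, the theorem follows. ∎
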